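# Tight Stability Limits for Step Size Schedules in SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest constant step size for which stochastic gradient descent (SGD) is linearly stable in the mean square sense is known exactly. It grows with the batch size, but never passes the threshold of gradient descent (GD). We determine how far this threshold can be improved by cyclic schedules. Fix a base step size and batch size, and require a schedule to be stable at every interpolating minimum at which the base pair is stable. With batches at most $b$ times larger, we prove that the mean step size can grow by a factor of at most $\sqrt b$. For cycles with a single peak, such as cosine cycles, the limit drops to $O(\log b)$. If only the mean batch size is constrained, the limit is $b$. We construct schedules that attain all three limits up to absolute constants, in every dimension and for non-commuting Hessians. As a consequence, scheduling both the step size and the batch size accelerates linearized SGD without momentum and, up to a logarithmic factor, without extra samples.

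## 1. Introduction

Dynamical stability limits the step sizes with which a model can be trained, and affects which minima training reaches (Wu et al., 2018; Cohen et al., 2021). For SGD with a constant step size, Mulayoff and Michaeli (2024) found the exact threshold for linear stability in the mean square sense. They also showed that it saturates: past a critical batch size it is close to the threshold of GD, and larger batches add almost nothing. Yet GD itself is not bound by its threshold once the step size may vary. On quadratics, Chebyshev cycles of length $T$ have a mean step size of order $T$ times that threshold (Young, 1953; Agarwal et al., 2021). Long steps also amplify the sampling noise, which in turn grows with the distance to the minimum. It is therefore unclear how much of this gain is available to SGD.

In this paper, we answer this question up to absolute constants. Our only assumption on the minimum, besides interpolation, is the exact condition of Mulayoff and Michaeli for one base step size and batch size. We call a cyclic schedule *safe* if it is stable at all such minima, and we ask how large its mean step size can be. The answer is logarithmic, square-root or linear in the batch size, depending on the schedules allowed.

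The order of the steps plays a central role. It does not affect the stability of a cycle for GD, or for SGD with commuting Hessians. In general, however, noise moves error between sharp and flat directions, and this makes conventional cycles unstable.

**Contributions.**

- We prove that batches at most $b$ times larger allow a mean step size at most $\sqrt b$ times larger. A mean batch size $b$ times larger allows a factor of at most $b$ (Thm. 4).
- We show that a run of steps above the threshold requires an exponentially long cycle or an exponentially large batch. Single-peaked cycles gain only $O(\log b)$ (Thm. 6).
- We construct one family of schedules that attains both bounds of Thm. 4 (Thm. 7). Sorting its steps attains the logarithmic bound.
- We show that the convergence exponent of this family is optimal up to a constant, even among non-periodic schedules (Prop. 8).

## 2. Background: Linearized dynamics under a schedule

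Consider a loss $\frac1n\sum_{i=1}^n\ell_i(\theta)$ on $\mathbb R^d$, with $n\ge2$. A twice differentiable minimum $\theta^*$ is *interpolating* if $\nabla\ell_i(\theta^*)=0$ and $\mathbf H_i=\nabla^2\ell_i(\theta^*)$ is positive semi-definite (PSD) for every $i$. Let $\mathbf H=\frac1n\sum_i\mathbf H_i\neq0$. With step sizes $\eta_t\ge0$ and batch sizes $B_t$, the linearized dynamics are

$$
\theta_{t+1}-\theta^*=\Big(\mathbf I-\frac{\eta_t}{B_t}\sum_{i\in\mathfrak B_t}\mathbf H_i\Big)(\theta_t-\theta^*).
$$

The batches $\mathfrak B_t$ are independent uniform subsets of $[n]$ of size $B_t$. A batch size above $n$ is replaced by $n$. The dynamics are *stable* if $\sup_t\mathbb E\|\theta_t-\theta^*\|^2<\infty$ for every $\theta_0$. The component of $\theta_t$ in the null space of $\mathbf H$ never moves, and we write $\theta_t^\perp$ for the other component.

Let $\Sigma_t=\mathbb E[(\theta_t-\theta^*)(\theta_t-\theta^*)^{\mathsf T}]$ and $\sigma_t=\operatorname{vec}(\Sigma_t)$. Then (Ma and Ying, 2021)

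$$
\sigma_{t+1}=\big[(\mathbf I-\eta_t\mathbf H)\otimes(\mathbf I-\eta_t\mathbf H)+\eta_t^2\,p(B_t)\,\mathbf E\big]\sigma_t, \tag{1}
$$

where

$$
\mathbf E=\frac1n\sum_{i=1}^n(\mathbf H_i-\mathbf H)\otimes(\mathbf H_i-\mathbf H),\qquad p(B)=\frac{n-B}{B(n-1)}.
$$

**Theorem 1 (Mulayoff and Michaeli, 2024).** *The matrices $\mathbf C=\frac12(\mathbf H\otimes\mathbf I+\mathbf I\otimes\mathbf H)$ and $\mathbf D=\mathbf H\otimes\mathbf H+p(B)\mathbf E$ are PSD. A constant pair $(\eta,B)$ is stable if and only if $\eta\mathbf D\preceq2\mathbf C$, that is,*

$$
\eta\le\eta^*_{\rm var}(B)=2/\lambda_{\max}(\mathbf C^\dagger\mathbf D).
$$

*Moreover, $\eta^*_{\rm var}(B)\le2/\lambda_{\max}(\mathbf H)$ for all $B$. If $B\ge\lambda_{\max}(\mathbf C^\dagger\mathbf E)/\lambda_{\max}(\mathbf H)$, then $\eta^*_{\rm var}(B)\ge1/\lambda_{\max}(\mathbf H)$.*

At one fixed minimum, stable cycles can have an arbitrarily large mean step size, since a huge step is undone by logarithmically many small ones. Such a cycle fails at minima with flatter directions. We therefore ask a schedule to be stable wherever the constant pair that it replaces is stable.

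**Definition 2 (Safe schedules).** Fix $\eta_0>0$ and $B_0\in\mathbb N$. Let $\mathcal S$ be the class of interpolating minima, over all $d$ and all $n\ge B_0$, for which $\eta_0\le\eta^*_{\rm var}(B_0)$. Write

$$
\eta_t=a_t\eta_0,\qquad B_t=b_tB_0 .
$$

A schedule of period $T$ is *safe* if it is stable at every minimum in $\mathcal S$. Its *gain* is $\bar a=\frac1T\sum_{t<T}a_t$. It is *unimodal* if every set $\{t:a_t>y\}$ consists of consecutive steps modulo $T$. We denote the mean and the maximum of $b_t$ by $\bar b$ and $b_{\max}$.

The gain is the speedup in flat directions. Along an eigenvector with small eigenvalue $\lambda$, one period multiplies the mean error by $1-T\bar a\eta_0\lambda+O(\lambda^2)$.

## 3. Stability of schedules

Our results combine into the following statement (see proof in App. E).

**Theorem 3 (Scaling laws).** *There is an absolute constant $c>0$ such that, for every base pair and every integer $b\ge1$, the supremum of the gain over safe schedules obeys these bounds.*

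| Step sizes | Batch sizes | At least | At most |
|---|---|---|---|
| constant | arbitrary | $1$ | $1$ |
| unimodal | $b_{\max}\le b$ | $c\log_2(2b)$ | $144\log_2(2b)$ |
| arbitrary | $b_{\max}\le b$ | $c\sqrt b$ | $\sqrt b$ |
| arbitrary | $\bar b\le b$ | $cb$ | $b$ |

*The lower bounds in the second and third rows are attained with a constant batch size.*

By Thm. 1, any interpolating minimum belongs to $\mathcal S$ when $\eta_0=1/\lambda_{\max}(\mathbf H)$ and $B_0$ is the critical batch size given there. The table thus covers the range of batch sizes in which the constant step size threshold has saturated.

### 3.1 Limits for arbitrary schedules

We start with the bounds that hold for every period and every order of the steps (see proof in App. B).

**Theorem 4 (Square-root and linear limits).** *Every safe schedule satisfies*

$$
\bar a\le\sqrt{b_{\max}},\qquad \sum_{t<T}\frac{a_t^2}{b_t}\le\sum_{t<T}a_t,\qquad \bar a\le\bar b .
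$$

In particular, no safe schedule improves on the base step size unless it uses more samples per step. When the Hessians commute, the constant in the first bound is exact (see proof in App. B).

**Proposition 5 (Commuting Hessians).** *Let $b\ge2$ be an integer. For every $T$, there are $T$ step sizes with gain $\sqrt b\,\tanh\!\big(T\operatorname{artanh}b^{-1/2}\big)$ that, in any order and with batch size $bB_0$, form a stable cycle at every minimum in $\mathcal S$ whose Hessians commute.*

### 3.2 Unimodal schedules

By Prop. 5, a decreasing cycle can gain nearly $\sqrt b$ when the Hessians commute. Without commutativity this fails already in dimension two (see proof in App. C).

**Theorem 6 (Runs above the threshold).** *Consider a safe schedule with $b_{\max}\le b$, where $b\ge1$.*

1. *If $k$ consecutive steps satisfy $a_t\ge1+\delta$, with $2\le k\le T$ and $\delta>0$, then*
$$(1+2\delta)^{2k-2}\le20\,k\,T\,b^{5/2}.$$
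2. *If the schedule is unimodal, then $\bar a\le144\log_2(2b)$.*

As an example, take the cosine cycle $a_t=a\cos^2\frac{(2t+1)\pi}{4T}$ for $0\le t<T$. With $x=a\eta_0\lambda$, one period of GD multiplies the error in a direction of curvature $\lambda$ by $2(x/4)^T\mathrm{Ch}_T(2/x-1)$, where $\mathrm{Ch}_T$ is the Chebyshev polynomial. Hence GD tolerates every peak $a\le2^{1-1/T}$, which is almost twice its constant threshold. For SGD, Thm. 6 shows that any fixed peak $a>1$ requires $b\ge e^{\Omega(T)}$. The similarity between SGD and GD at moderate batch sizes therefore does not extend to long cosine cycles.

### 3.3 An optimal schedule

We now construct schedules that attain the limits of Thm. 4. To *split* a number $h\ge1$ is to replace it by its short and long children, in this order:

$$
(h_-,h_+)=\big(2h-2\sqrt{h^2-h},\ 2h+2\sqrt{h^2-h}\big).
$$

Fix $N=2^m$ and start from the word $W_0=(1)$. For $i=1,\dots,m$, form $W_i$ in two steps:

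1. Split every entry of $W_{i-1}$.
2. Insert a *fresh* entry $1$ before pairs number $1,\ 1+i^2,\ 1+2i^2,\dots$

Each entry also has a *radius*. The initial entry, fresh entries and short children have radius $1$. A long child has twice the radius of its parent.

Let $T$ be the length of $W_m$. Let $h_t$ and $\rho_t$ be its entries and radii, extended periodically to $t\in\mathbb Z$. Define

$$
L_t=\max_{r<t}\frac{\rho_r}{t-r},\qquad R_t=\max_{r>t}\frac{\rho_r}{r-t},\qquad \beta_t=N^{1/2}\rho_t^{3/2}(L_tR_t)^{7/5}. \tag{2}
$$

We use batch sizes proportional to $\beta_t$, which is large at long steps and near them (see proof in App. D).

**Theorem 7 (Optimal schedule).** *There are absolute constants $K\ge1$ and $c>0$ for which the step sizes $a_t=h_t/2$ have the following properties.*

1. *$N\le T\le5N$, $\ \bar a\ge N/10$, and $\sum_{t<T}\beta_t\le KN^2$.*
2. *Suppose that $b_t\ge K\beta_t$ for all $t$. At every minimum in $\mathcal S$ whose nonzero Hessian eigenvalues are at least $2/(\eta_0\kappa)$,*
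$$
\mathbb E\|\theta_t^\perp-\theta^{*\perp}\|^2\le K\sqrt d\,N^9\kappa\,\exp\Big(-c\,t\min\Big\{\frac N\kappa,\frac1N\Big\}\Big)\|\theta_0-\theta^*\|^2 .
$$

*In particular, the schedule with $b_t=\lceil K\beta_t\rceil$ is safe.*

This schedule has gain of order $N$, with $b_{\max}=O(N^2)$ and $\bar b=O(N)$. By Thm. 4, both batch costs are optimal simultaneously. Its convergence exponent is optimal too (see proof in App. B).

**Proposition 8 (Limit on the convergence rate).** *Let $\kappa\ge4$ and $t\ge1$. Take any schedule, periodic or not, with $b_s\le b$ for $s<t$. Over initial points and minima in $\mathcal S$ with $\mathbf H\succeq\frac{2}{\eta_0\kappa}\mathbf I$,*

$$
\sup\frac{\mathbb E\|\theta_t-\theta^*\|^2}{\|\theta_0-\theta^*\|^2}\ \ge\ \exp\Big(-8\min\Big\{\frac{t\sqrt b}{\kappa},\ \frac t{\sqrt\kappa},\ \frac1\kappa\sum_{s<t}b_s\Big\}\Big).
$$

With $N\approx\sqrt\kappa$, our schedule reaches relative error $\varepsilon$ in $O(\sqrt\kappa\log\frac{d\kappa}\varepsilon)$ iterations and $O(\kappa B_0\log\frac{d\kappa}\varepsilon)$ gradient evaluations. In contrast, halving the error in $O(\sqrt\kappa)$ iterations with a constant batch size takes $\Omega(\kappa^{3/2}B_0)$ evaluations in the worst case.

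### 3.4 Derivation of the scaling laws

We outline the proofs, taking $\eta_0=1$. In one dimension, with curvature $\lambda$, base batch variance $\gamma^2$ and large $n$, a step multiplies the second moment by

$$
(1-a_t\lambda)^2+a_t^2\gamma^2/b=\big|1-a_t(\lambda+\mathrm i\gamma/\sqrt b)\big|^2 .
$$

Noise thus acts as an imaginary part of the curvature. The condition of Thm. 1 becomes an ellipse with semi-axes $1$ and $b^{-1/2}$. A polynomial of degree $T$ bounded by one on this ellipse has slope at most $T\sqrt b$ at the origin, which gives the square-root limit.

In two dimensions, noise can move error from a flat direction to a sharp one just before a run of long steps, and move it back just after. The amplified error then sits in the flat direction, where it decays slowly. This gives Thm. 6.

A safe schedule must therefore control the product of the factors $1-a_t\lambda$ over every interval of time. Splitting bounds each such product in terms of its single longest step. The fresh entries make the products decay on a time scale adapted to $\lambda$, and they lengthen the cycle by only a constant factor. Finally, the batch sizes (2) make the feedback of the noise a contraction in a weighted $\ell^2$ norm.

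## 4. Related work

Mean square stability of SGD near minima was studied by Wu et al. (2018) and Ma and Ying (2021). The threshold of Mulayoff and Michaeli (2024) has least squares precursors in Défossez and Bach (2015) and Jain et al. (2018). Its saturation parallels the critical batch size of Ma et al. (2018). These thresholds concern constant step sizes. Colomban et al. (2026) analyze schedules in a model whose coordinates decouple. Recent work studies the interaction of momentum with the batch size (Andreyev et al., 2026; Morwani et al., 2026; Wang et al., 2026). Square-root scaling (Hoffer et al., 2017), linear scaling (Goyal et al., 2017) and batch size schedules (Smith et al., 2018) are common training rules. To our knowledge, matching stability bounds for schedules have not appeared before.

Long steps for GD go back to Young (1953), and were revisited by Oymak (2021) and Altschuler and Parrilo (2025). The splitting rule is the recursive ordering of Lebedev and Finogenov (1971). The closest work to Thm. 7 is Agarwal et al. (2021), who bound the partial products of that ordering to control additive perturbations. Inequality (8) below is a version of their bound. Our additions are the multiscale damping, the batch allocation, and the weighted estimate that controls multiplicative noise at optimal cost.

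Polynomials on ellipses are classical for iterations with complex spectra (Manteuffel, 1977; Azizian et al., 2020). The polynomial inequality behind Thm. 4 for $b_{\max}=1$ is closely related to the disk theorem of Jeltsch and Nevanlinna (1978). The mechanism in Thm. 6 resembles dispersal-induced growth in population models (Katriel, 2022). Inequality (5) is a case of Borwein's (1985) refinement of Markov's inequality, and Lemma 13 is a small-gain argument (Zames, 1966).

## 5. Conclusion

We determined, up to absolute constants, how far cyclic schedules can improve the mean square stability threshold of SGD. The gain is logarithmic in the batch size for single-peaked cycles, is its square root for arbitrary cycles, and is linear when the batch size is scheduled too. These are worst-case statements about the linearized dynamics. The constants in our construction are large and have not been optimized. It remains open whether the gain $(1-o(1))\sqrt b$ is attainable without commutativity.

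## Appendix A. Notation and a family of test minima

We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. We use two classical inequalities (see Borwein and Erdélyi, 1995).

- **Bernstein.** A complex trigonometric polynomial $q$ of degree at most $T$ satisfies $\max|q'|\le T\max|q|$.
- **Markov.** A real polynomial of degree at most $k$, bounded by $1$ in modulus on an interval of length $\ell$, has derivative at most $2k^2/\ell$ in modulus there.

Rescaling the loss lets us choose $\eta_0$ freely. In Apps. A–C we take $\eta_0=1$.

**Lemma 9 (Test minima).** *Let $\lambda_1,\lambda_2\in(0,2)$ and $\gamma\in[0,\infty)^2$ satisfy $\sum_j\gamma_j^2/(\lambda_j(2-\lambda_j))\le1$. Put*

$$
\mathbf A_t=\operatorname{diag}\big((1-a_t\lambda_1)^2,(1-a_t\lambda_2)^2\big)+\frac{a_t^2}{b_t}\gamma\gamma^{\mathsf T}.
$$

*For every large $n$, there is a minimum in $\mathcal S$ with $\mathbf H=\operatorname{diag}(\lambda_1,\lambda_2)$ at which step $t$ multiplies the diagonal of $\Sigma_t$ by a nonnegative matrix $\mathbf A_t^{(n)}$, and $\mathbf A_t^{(n)}\to\mathbf A_t$ as $n\to\infty$. If the schedule is safe, then for every $s$ both diagonal entries of $\mathbf A_{s+T-1}\cdots\mathbf A_s$ are at most $1$.*

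*Proof.* Let $\Gamma=\operatorname{diag}(\gamma)$ and

$$
x_\pm=(nB_0/2)^{1/4}\big(\sqrt{\gamma_1},\pm\sqrt{\gamma_2}\big)^{\mathsf T},\qquad \mathbf H'=\operatorname{diag}(\lambda_1,\lambda_2)-\sqrt{2B_0/n}\;\Gamma .
$$

Take quadratic losses with Hessians $\mathbf H'+x_+x_+^{\mathsf T}$, $\mathbf H'+x_-x_-^{\mathsf T}$, and $n-2$ copies of $\mathbf H'$. For large $n$ these are PSD, and their mean is $\operatorname{diag}(\lambda_1,\lambda_2)$. The operator $\mathbf E$ acts as

$$
\Sigma\mapsto\frac1n\sum_\pm(x_\pm^{\mathsf T}\Sigma x_\pm)\,x_\pm x_\pm^{\mathsf T}-\frac{2B_0}n\Gamma\Sigma\Gamma .
$$

The off-diagonal entry of $\Sigma$ cancels from the diagonal of this expression. By (1),

$$
\mathbf A_t^{(n)}=\operatorname{diag}\big((1-a_t\lambda_j)^2\big)+a_t^2B_0\,p(B_t)\big(\gamma\gamma^{\mathsf T}-\tfrac2n\Gamma^2\big).
$$

This matrix is nonnegative and tends to $\mathbf A_t$.

For the base pair it is entrywise at most $\operatorname{diag}((1-\lambda_j)^2)+\gamma\gamma^{\mathsf T}$. The latter is PSD, and it is $\preceq\mathbf I$ by Cauchy–Schwarz and the assumption on $\gamma$. Thus the base pair is stable, and the minimum belongs to $\mathcal S$.

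For a safe schedule, the product of the $\mathbf A_t^{(n)}$ over a period has spectral radius at most $1$, and so do its cyclic shifts. A diagonal entry of a nonnegative matrix is at most its spectral radius. Now let $n\to\infty$. ∎

## Appendix B. Proofs of Theorem 4 and Propositions 5 and 8

### B.1 Proof of Theorem 4

Apply Lemma 9 with $\lambda_2=1$ and $\gamma_2=0$. By continuity,

$$
\prod_{t<T}\Big((1-a_t\lambda)^2+\frac{a_t^2\gamma^2}{b_t}\Big)\le1\qquad\text{whenever }(1-\lambda)^2+\gamma^2\le1. \tag{3}
$$

Let $P(z)=\prod_{t<T}(1-a_tz)$ and $q(\phi)=P\big(1-\cos\phi+\mathrm i\sin\phi/\sqrt{b_{\max}}\big)$. This is a trigonometric polynomial of degree at most $T$, and $|q|\le1$ by (3). Bernstein's inequality gives

$$
\frac{\sum_ta_t}{\sqrt{b_{\max}}}=|q'(0)|\le T .
$$

Next, put $\gamma^2=\lambda(2-\lambda)$ in (3). As $\lambda\downarrow0$, the product is $1+2\lambda\sum_t(a_t^2/b_t-a_t)+O(\lambda^2)$, which proves the second bound. The third follows from

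$$
\Big(\sum_ta_t\Big)^2\le\sum_t\frac{a_t^2}{b_t}\sum_tb_t\le\sum_ta_t\sum_tb_t.\qquad∎
$$

### B.2 Proof of Proposition 5

Let $\tanh\xi=b^{-1/2}$ and

$$
P(z)=\mathrm{Ch}_T\big((1-z)\cosh\xi\big)/\cosh(T\xi).
$$

Then $P(0)=1$, and all roots of $P$ are positive. Take their reciprocals as the $a_t$. The gain is $-P'(0)/T=\sqrt b\tanh(T\xi)$.

At $z=1-\cos\phi+\mathrm i\sin\phi/\sqrt b$ we have $(1-z)\cosh\xi=\cos(\phi+\mathrm i\xi)$. Hence $|P|\le1$ on this ellipse, and also inside it by the maximum principle.

In a joint eigenbasis of the Hessians the coordinates decouple. Consider one coordinate. Let $\lambda$ be its mean curvature, and let $\gamma^2$ be $p(B_0)$ times the variance of its curvature. Stability of the base pair gives $(1-\lambda)^2+\gamma^2\le1$. Since $p(\min\{bB_0,n\})\le p(B_0)/b$, a period multiplies its second moment by at most $|P(\lambda+\mathrm i\gamma/\sqrt b)|^2\le1$. ∎

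### B.3 Proof of Proposition 8

Put $\mu=2/\kappa\le\frac12$. Use Lemma 9 with $\lambda_2=1$ and $\gamma_2=0$, and start from the first coordinate vector. The supremum is then at least

$$
\prod_{s<t}\big((1-a_s\lambda)^2+a_s^2\gamma^2/b_s\big)
$$

for all $\lambda\in[\mu,2)$ and $\gamma^2\le\lambda(2-\lambda)$.

For $\lambda=\gamma^2=\mu$, minimizing over $a_s$ shows that each factor is at least $1/(1+b_s\mu)\ge e^{-b_s\mu}$. This gives the third term.

For the other two, let $P(z)=\prod_{s<t}(1-a_sz)$ and

$$
z(w)=1-(1-\mu)\Big(\frac{w+w^{-1}}2+\frac{w-w^{-1}}{2\sqrt b}\Big).
$$

For $|w|=1$ we have $z(w)=\lambda\pm\mathrm i\gamma/\sqrt b$ with $(1-\lambda)^2+\gamma^2=(1-\mu)^2$. So the supremum is at least $\max_{|w|=1}|P(z(w))|^2$.

Let $\xi>0$ solve $\cosh\xi+\sinh\xi/\sqrt b=1/(1-\mu)$, so that $z(e^\xi)=0$. Since $1/(1-\mu)\le1+2\mu$, we have $\xi\le\min\{2\mu\sqrt b,\,2\sqrt\mu\}$. The function $w^{-t}P(z(w))$ is a polynomial in $1/w$. The maximum principle therefore gives $\max_{|w|=1}|P(z(w))|^2\ge e^{-2t\xi}$. ∎

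## Appendix C. Proof of Theorem 6

Fix $s<t<s+T$ and $\lambda\in(0,2)$. Apply Lemma 9 with $\lambda_1=\lambda$, $\lambda_2=\varepsilon$ and $\gamma_j^2=\lambda_j(2-\lambda_j)/2$.

The $(2,2)$ entry of $\mathbf A_{s+T-1}\cdots\mathbf A_s$ is a sum of nonnegative terms, one for each path of coordinates. Keep two paths. The first stays at coordinate 2. The second moves to coordinate 1 at step $s$, stays there, and returns at step $t$. As $\varepsilon\downarrow0$, they give

$$
1\ \ge\ 1-2\varepsilon T\bar a+\frac\varepsilon2\lambda(2-\lambda)\frac{a_s^2a_t^2}{b_sb_t}\prod_{s<r<t}(1-a_r\lambda)^2+O(\varepsilon^2).
$$

Therefore

$$
\lambda(2-\lambda)\,a_s^2a_t^2\prod_{s<r<t}(1-a_r\lambda)^2\le4b^2T\bar a. \tag{4}
$$

**First statement.** Let $s$ and $t$ be the ends of the run, and take $\lambda=2-1/k$. Then $\lambda(2-\lambda)\ge3/(2k)$ and $a_s^2a_t^2\ge(1+2\delta)^2$. Inside the run, $a_r\lambda-1\ge(1+2\delta)(1-1/k)$. Since $(1-1/k)^{2k-4}\ge e^{-2}$ and $\bar a\le\sqrt b$, inequality (4) gives the claim with constant $8e^2/3<20$.

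**Second statement.** We may assume that $\bar a\ge6$. Let $J$ be the set of steps in one period with $a_t>3$, and let $k=|J|\ge1$. We first bound the gain in terms of $k$. Define

$$
Q(\lambda)=\Big(1-\frac{6T\lambda}k\Big)^k\prod_{t\in J}(1-a_t\lambda).
$$

On $[0,k/(6T)]\subseteq[0,1/6]$,

$$
0\le\Big(1-\frac{6T\lambda}k\Big)^k\le e^{-6T\lambda}\le(1-3\lambda)^T\le\prod_{t\notin J}(1-a_t\lambda).
$$

So $|Q|\le1$ on this interval, by (3) with $\gamma=0$. Markov's inequality gives

$$
T\bar a\le6T+\sum_{t\in J}a_t=|Q'(0)|\le48kT. \tag{5}
$$

Next we bound $k$. Since $\bar a\ge6$, we have $\sum_{t\in J}a_t\ge T\bar a/2$. By Thm. 4, $\sum_ta_t^2\le bT\bar a$. Cauchy–Schwarz on $J$ now gives $T\bar a\le4kb$.

By unimodality, $J$ is a single run. If $k\ge2$, apply (4) to its ends with $\lambda=1$. This yields $4^k\le4b^2T\bar a\le16kb^3$. As $2k\le2^k$, we get $k\le3\log_2(2b)$, which also holds for $k=1$. Substituting in (5) completes the proof. ∎

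## Appendix D. Proof of Theorem 7

Here we take $\eta_0=2$, so that $\eta_t=h_t$. We extend every word $W_i$ periodically, and regard the entries of $W_0$ as fresh entries of stage $0$. For an interval $I$ of integers, write

$$
P_I(x)=\prod_{r\in I}(1-h_rx),\qquad h_I=\max_{r\in I}h_r,\qquad \rho_I=\max_{r\in I}\rho_r .
$$

All three equal $1$ when $I$ is empty.

### D.1 Length and spacing

Let $f(x)=4x(1-x)$, which maps $[0,1]$ to itself. The children of $h$ satisfy $1<h_-\le2$ and $h_-+h_+=h_-h_+=4h$. Hence

$$
(1-h_-x)(1-h_+x)=1-hf(x). \tag{6}
$$

Splitting multiplies the sum of the entries by four. Thus $\sum_{t<T}h_t\ge N^2$, and each $h_t\le N^2$.

Attach each inserted entry to the pair that follows it. Then $q$ consecutive entries in one period of $W_{i-1}$ give rise to $q'\le2q+\lceil q/i^2\rceil$ consecutive entries of $W_i$. So $q'+1\le(2+i^{-2})(q+1)$. Since $2\prod_{i\ge1}(1+\frac1{2i^2})<5$, each entry of $W_i$ gives rise to a block of at most $5\cdot2^{m-i}$ entries of $W_m$. These blocks partition $W_m$, and each contains all descendants of its entry under splitting. In particular, $N\le T\le5N$ and $\bar a\ge N^2/(2T)\ge N/10$.

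The radii are powers of two, and

$$
1\le\rho_t\le N,\qquad h_t\le2\rho_t^2,\qquad \min\{\rho_s,\rho_t\}\le|s-t|\quad(s\ne t). \tag{7}
$$

These follow by induction on the stage. For the last one, two entries of radius greater than one are both long children, and their distance is at least twice that of their parents.

### D.2 Products over intervals

For $x\in(0,1]$, let $k$ be the largest integer in $\{0,\dots,m\}$ with $4^kx\le1$. Put $i=m-k$ and

$$
\tau(x)=\frac{15(2i^2+1)}{2^kx}\ge1 .
$$

If $x\le N^{-2}$, then $i=0$ and $\tau=15/(Nx)$. Otherwise $i\ge1$ and $4^kx>\frac14$, so $x\tau^2\lesssim i^4$ and $\tau\lesssim i^22^{-i}N$. In both cases $\tau(x)\lesssim\max\{N,1/(Nx)\}$.

**Lemma 10.** *For every interval $I$ and every $x\in(0,1]$,*

$$
|P_I(x)|\le2\max\{1,6\rho_I^2x\}\,e^{-|I|/\tau(x)}.
$$

*Proof.* Call a word *admissible* if it arises from a word of ones by repeatedly splitting all entries and inserting any number of ones between the pairs. We claim that, for every admissible word, nonempty $I=[s,t]$ and $x\in[0,1]$,

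$$
\Pi_I(x):=\max\{1,h_sx\}\prod_{s<r\le t}|1-h_rx|\ \le\ \max\{1,(3h_I-2)x\}. \tag{8}
$$

We use induction on the number of stages. The claim is clear for a word of ones.

For the inductive step, first remove from $I$ the ones inserted at the last stage. This neither decreases $\Pi_I$ nor increases $h_I$. If at most one entry remains, (8) is immediate. Otherwise, remove the last entry if it is a short child, since its factor is at most one. Now $I$ ends with a long child.

Let $I'$ be the interval of parents, let $g$ be its first entry, and put $x'=f(x)\le4x$. The children of $g$ contribute at most

$$
\max\{1,g_-x\}\max\{1,g_+x\}\le\max\{1,4gx\}
$$

to $\Pi_I(x)$. All other parents have both children in $I$, so (6) gives

$$
\Pi_I(x)\le\frac{\max\{1,4gx\}}{\max\{1,gx'\}}\,\Pi_{I'}(x').
$$

The fraction is non-decreasing in $g$, and $g\le3h_{I'}-2$. By induction, $\Pi_I(x)\le\max\{1,4(3h_{I'}-2)x\}$. Finally, $I$ contains the long child of every entry of $I'$. Hence $h_I\ge4h_{I'}-2$, which proves (8).

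We now add the decay. Consecutive fresh entries of stage $i$ are at most $2i^2+1$ apart in $W_i$. By App. D.1, the interval $I$ therefore contains all descendants of at least

$$
\frac{|I|}{5\cdot2^k(2i^2+1)}-2
$$

of them. By (6), the descendants of each contribute the factor $1-f^{\circ k}(x)$ to $P_I(x)$. Deleting these descendants leaves an interval of another admissible word, namely the one in which those fresh entries were never introduced. By (8) and (7), the remaining product is at most $\max\{1,6\rho_I^2x\}$ in modulus.

Write $x=\sin^2\phi$ with $\phi\in(0,\pi/2]$. Then $2^k\phi\le\frac\pi2\,2^k\sqrt x\le\frac\pi2$, so

$$
f^{\circ k}(x)=\sin^2(2^k\phi)\ge\tfrac4{\pi^2}4^kx\ge\tfrac13\,4^kx .
$$

The deleted factors thus have product at most $e^{2/3}e^{-|I|/\tau(x)}$. ∎

### D.3 Total batch size

We first record a packing bound. Let $\ell\ge1$, and let $J$ consist of at most $5\ell$ consecutive integers. By (7), for $0<y\le\ell$, at most $6\ell/y$ points of $J$ have radius at least $y$. Integrating over $y$ gives

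$$
\sum_{t\in J}\min\{\rho_t,\ell\}^\alpha\le\frac{6\alpha}{\alpha-1}\,\ell^\alpha\qquad(\alpha>1). \tag{9}
$$

Note that $1\le L_t,R_t\le N$. Put $M_t=\max\{L_t,R_t\}$.

**Lemma 11.** *We have $\rho_tM_t\le N$, $\ \rho_tL_tR_t\le2N$, and $\sum_{t<T}\beta_t\lesssim N^2$.*

*Proof.* Say that $r$ *covers* $t$ if $0<|t-r|<\rho_r$. In that case $\rho_t\le|t-r|$, by (7). Two facts hold for every $t$.

- (a) Either $M_t=1$, or $M_t=\rho_r/|t-r|$ for some $r$ covering $t$.
- (b) Either $L_tR_t=M_t$, or $L_tR_t\le2M_r\,\rho_r/|t-r|$ for some $r$ covering $t$.

Fact (a) follows from the definition. For (b), suppose that $L_t,R_t>1$, and let $r<t<r'$ attain the two maxima. Both cover $t$. By symmetry, assume that $t-r\le r'-t$. Then $R_r\ge\rho_{r'}/(r'-r)\ge R_t/2$, which proves (b). Multiplying (a) and (b) by $\rho_t$ gives the first two claims.

Now fix $r$, and group the points that it covers according to $\ell/2\le|t-r|<\ell$, for $\ell=2,4,\dots,\rho_r$. By (9),

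$$
\sum_{t\text{ covered by }r}\rho_t^{3/2}\Big(\frac{\rho_r}{|t-r|}\Big)^{7/5}\lesssim\sum_\ell\ell^{3/2}\Big(\frac{\rho_r}\ell\Big)^{7/5}\lesssim\rho_r^{3/2}.
$$

Apply this estimate with (b) and then with (a), using periodicity to exchange the sums over $t$ and $r$. We obtain

$$
\sum_{t<T}\rho_t^{3/2}(L_tR_t)^{7/5}\lesssim\sum_{t<T}\rho_t^{3/2}M_t^{7/5}\lesssim\sum_{t<T}\rho_t^{3/2}\lesssim N^{3/2}.
$$

The last step is (9) with $\ell=N$. Multiplying by $N^{1/2}$ finishes the proof. ∎

This establishes the first statement of Thm. 7.

### D.4 Weights

Define

$$
u_t=N^{-1/4}\rho_t^{5/4}L_t^{2/5}R_t^{-9/5},\qquad v_t=N^{-1/4}\rho_t^{5/4}R_t^{2/5}L_t^{-9/5}.
$$

Then $\beta_t=\rho_t^4/(u_tv_t)$. Lemma 11 also gives $N^{-3}\le v_t\le N$. The weight $u$ is small just before a long step, and $v$ is small just after it. The next lemma shows that this compensates for the amplification caused by that step.

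**Lemma 12.** *For $s<t$, put $\Delta=\min\{t-s,N\}$, $\ \psi_r=\min\{1,\rho_r/\Delta\}$ and $X=\max\{1,\rho_{(s,t)}/\Delta\}$. Then*

$$
X^4u_sv_t\lesssim\Delta^2(\Delta/N)^{1/10}(\psi_s\psi_t)^{17/20}.
$$

*Proof.* If $\Delta=N$, then $X=1$. Lemma 11 gives $L_s\le1/\psi_s$, so $u_s\le N\psi_s^{17/20}$. Likewise $v_t\le N\psi_t^{17/20}$, and the claim follows.

Now suppose that $\Delta=t-s<N$. For every $r\in[s,t]$,

$$
L_s\le2L_r/\psi_s,\qquad R_t\le2R_r/\psi_t. \tag{10}
$$

The first inequality is trivial if $L_s=1$. Otherwise $L_s$ is attained at a point $j$ covering $s$, so $\rho_s\le s-j$. Then

$$
L_s\le L_r\,\frac{r-j}{s-j}\le L_r\Big(1+\frac\Delta{\rho_s}\Big)\le\frac{2L_r}{\psi_s}.
$$

The second inequality is symmetric.

*Case $X=1$.* We have $L_t\ge\max\{1,\rho_s/\Delta\}$, so $\rho_s\le\Delta\psi_sL_t$. Likewise $\rho_t\le\Delta\psi_tR_s$. Use the first inequality of (10) with $r=t$, and the second with $r=s$. This gives

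$$
u_sv_t\lesssim N^{-1/2}\Delta^{5/2}(\psi_s\psi_t)^{17/20}(L_tR_s)^{5/4+2/5-9/5}.
$$

The last exponent is negative and $\Delta\le N$, so the claim follows.

*Case $X>1$.* Some $r\in(s,t)$ has $\rho_r=X\Delta$. It covers both $s$ and $t$. Hence $\rho_s=\Delta\psi_s$, $\rho_t=\Delta\psi_t$, and $R_s,L_t\ge X$. By (10) and Lemma 11,

$$
L_sR_t\le\frac{4L_rR_r}{\psi_s\psi_t}\le\frac{8N}{X\Delta\psi_s\psi_t}.
$$

Consequently,

$$
u_sv_t\lesssim N^{-1/2}\Delta^{5/2}(\psi_s\psi_t)^{5/4}\Big(\frac N{X\Delta\psi_s\psi_t}\Big)^{2/5}X^{-18/5},
$$

which is the claimed bound. ∎

### D.5 Feedback of the noise

Fix a minimum in $\mathcal S$, and restrict all matrices to the range of $\mathbf H$. By Thm. 1, the eigenvalues of $\mathbf H$ lie in $(0,1]$. Both $\mathbf H\otimes\mathbf H$ and $\mathbf H\otimes\mathbf H+p(B_0)\mathbf E$ then lie between $0$ and $\mathbf C\succ0$. Thus

$$
-\mathbf C\preceq p(B_0)\mathbf E\preceq\mathbf C. \tag{11}
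$$

Write $\mathcal P_I=P_I(\mathbf H)\otimes P_I(\mathbf H)$. The next lemma holds for arbitrary step sizes $h_t$ and arbitrary positive weights $u_t,v_t$.

**Lemma 13.** *Let $\zeta\ge0$ and $\Lambda>0$. Suppose that, for all eigenvalues $\lambda,\mu$ of $\mathbf H$, the matrix*

$$
G_{\lambda\mu}(t,s)=\mathbf 1_{\{s<t\}}\,e^{\zeta(t-s)}\,v_tu_s\,\frac{\lambda+\mu}2\,P_{(s,t)}(\lambda)P_{(s,t)}(\mu)
$$

*has norm at most $\Lambda$ on $\ell^2$. If $b_t\ge\max\{1,\,2\Lambda h_t^2/(u_tv_t)\}$ for all $t$, then the sequences*

$$
y_t=e^{\zeta t}v_t\mathbf C^{1/2}\sigma_t,\qquad y_t^0=e^{\zeta t}v_t\mathbf C^{1/2}\mathcal P_{[0,t)}\sigma_0
$$

*satisfy $\|y\|_{\ell^2}\le2\|y^0\|_{\ell^2}$.*

*Proof.* Since $b_s\ge1$, we have $p(B_s)\le p(B_0)/b_s$. By (11), we can write $p(B_s)\mathbf E=b_s^{-1}\mathbf C^{1/2}\mathbf F_s\mathbf C^{1/2}$ with $\|\mathbf F_s\|\le1$. Unrolling (1) gives

$$
y_t=y_t^0+\sum_{0\le s<t}e^{\zeta(t-s)}v_tu_s\,\mathbf C\,\mathcal P_{(s,t)}\,z_s,\qquad z_s=\frac{h_s^2}{b_su_sv_s}\mathbf F_sy_s .
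$$

Tensor products of orthonormal eigenvectors of $\mathbf H$ diagonalize all the matrices $\mathbf C\mathcal P_{(s,t)}$. In that basis, the sum acts on each coordinate of $z$ by one of the matrices $G_{\lambda\mu}$. On every finite horizon we therefore have

$$
\|y\|\le\|y^0\|+\Lambda\|z\|\le\|y^0\|+\tfrac12\|y\|.
$$

Rearrange and let the horizon grow. ∎

### D.6 Proof of the second statement

The eigenvalues now lie in $[1/\kappa,1]$. Put $\zeta=c\min\{N/\kappa,1/N\}$. By App. D.2, for a small absolute $c$ we have $\zeta\le1/(2\tau(\lambda))$ throughout this range. We show that $\|G_{\lambda\mu}\|\lesssim1$.

Assume that $\mu\le\lambda$, and write $\tau=\tau(\lambda)$. Since $1+\lambda\rho_{(s,t)}^2\le(1+\lambda\Delta^2)X^2$, Lemmas 10 and 12 give

$$
|G_{\lambda\mu}(t,s)|\lesssim\lambda\Delta^2(1+\lambda\Delta^2)^2(\Delta/N)^{1/10}\,e^{-(t-s)/(2\tau)}\,(\psi_s\psi_t)^{17/20}.
$$

Split the matrix into the bands $\ell\le t-s<2\ell$, for $\ell=1,2,4,\dots$. For one band, put

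$$
\Delta_\ell=\min\{\ell,N\},\qquad \varphi_t=\min\{1,\rho_t/\Delta_\ell\}^{17/20}.
$$

On this band, $\Delta_\ell\le\Delta\le2\Delta_\ell$ and $(\psi_s\psi_t)^{17/20}\le\varphi_s\varphi_t$. By (9) with $\alpha=17/10$, the sum of $\varphi_t^2$ over any $\ell$ consecutive integers is $\lesssim\ell/\Delta_\ell$. Schur's test with the test vector $\varphi$ then bounds the norm of the band matrix with entries $\varphi_t\varphi_s$ by the same quantity. Summing over the bands,

$$
\|G_{\lambda\mu}\|\lesssim\sum_{\ell=1,2,4,\dots}\lambda\,\ell\,\Delta_\ell\,(1+\lambda\Delta_\ell^2)^2(\Delta_\ell/N)^{1/10}\,e^{-\ell/(2\tau)}.
$$

For each fixed $\alpha>0$, the dyadic sum $\sum_\ell\ell^\alpha e^{-\ell/(2\tau)}$ is $O(\tau^\alpha)$. We distinguish two cases.

- If $\lambda\le N^{-2}$, use $\Delta_\ell\le N$. The sum is $\lesssim\lambda N\tau=15$.
- If $\lambda>N^{-2}$, use $\Delta_\ell\le\ell$. With $i\ge1$ as in App. D.2, the sum is
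$$\lesssim(1+\lambda\tau^2)^3(\tau/N)^{1/10}\lesssim i^{12}\,(i^22^{-i})^{1/10}\lesssim1 .$$

Thus $\Lambda$ can be taken to be an absolute constant. By (7), $h_t^2/(u_tv_t)\le4\beta_t$. So Lemma 13 applies whenever $b_t\ge K\beta_t$ with $K\ge\max\{1,8\Lambda\}$.

Lemma 10 gives $\|\mathcal P_{[0,t)}\|\lesssim N^4e^{-4\zeta t}$, and hence $\|y^0\|_{\ell^2}\lesssim N^5\zeta^{-1/2}\|\sigma_0\|$. Using $v_t\ge N^{-3}$, $\|\mathbf C^{-1/2}\|\le\sqrt\kappa$ and $\zeta^{-1}\lesssim N\kappa$, we conclude that

$$
\|\sigma_t\|\lesssim N^9\kappa\,e^{-\zeta t}\|\sigma_0\| .
$$

Finally, $\mathbb E\|\theta_t^\perp-\theta^{*\perp}\|^2\le\sqrt d\,\|\sigma_t\|$ and $\|\sigma_0\|\le\|\theta_0-\theta^*\|^2$. Every minimum in $\mathcal S$ has a finite $\kappa$, so safety follows. ∎

## Appendix E. Proof of Theorem 3

**Upper bounds.** The class $\mathcal S$ contains the scalar minimum at which all samples have curvature $2/\eta_0$. There, a constant step size is stable only if $a\le1$. The other three upper bounds are Thms. 6 and 4.

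**Lower bounds.** The base pair is safe and unimodal, and has gain $1$. This settles the first row. After decreasing $c$, it also settles the other rows for $b$ below any fixed constant. So let $b$ be large.

*Third and fourth rows.* The schedule of Thm. 7 with $b_t=\lceil K\beta_t\rceil$ has $b_{\max}\le2K^2N^2$ and $\bar b\le2K^2N$. Choose the largest power of two $N$ for which the relevant bound is at most $b$. The gain is then $\gtrsim\sqrt b$ or $\gtrsim b$, respectively. In the third row we may set every $b_t$ equal to $b$, because Thm. 7 requires only $b_t\ge K\beta_t$.

*Second row.* Take $\eta_0=2$ and sort the entries of $W_m$ in decreasing order. The resulting cycle is unimodal and still has gain at least $N/10$.

By (6), its polynomial over one period is a product of factors $1-f^{\circ k}(x)\in[0,1]$, one for each fresh entry. At least one of them has $k=0$, so the product lies in $[0,1-x]$.

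Each split multiplies the product of the entries by four, and there are at most $T$ splits. Hence $\prod_{t<T}h_t\le4^T$. Since $|1-h_tx|\le h_t$ on $[0,1]$, every interval of the sorted cycle satisfies

$$
|P_I(x)|\le4^T(1-x)^{\lfloor|I|/T\rfloor}.
$$

Apply Lemma 13 with $u_t=v_t=1$ and $\zeta=0$. The absolute row and column sums of $G_{\lambda\mu}$ are at most $T16^T$, and $\|y^0\|_{\ell^2}<\infty$. As $h_t\le T^2$, the cycle is safe with batch size $bB_0$ once $b\ge2T^516^T$. Since $T\le5N$, this permits $N\gtrsim\log b$. ∎
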